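# A Kruskal Rank for Block Cores: Uniqueness of Block Decompositions and Identifiability of JISA

Claude

*Autonomous unpublished manuscript*

***Abstract*—With invertible mixing matrices, second-order joint independent subspace analysis (JISA) is identifiable if the source covariances are irreducible and pairwise inequivalent. We show that this condition is the level $k_{\mathcal S}\ge 2$ of an invariant $k_{\mathcal S}$ that extends Kruskal's rank to families of core tensors, and that higher levels compensate for rank-deficient mixing. Consider a decomposition with factor matrices $A,B$ and square cores of total size $M$. We prove that it is unique if $\operatorname{rank}A+\operatorname{rank}B+k_{\mathcal S}\ge 2M+2$, provided that the Kruskal ranks of $A$ and $B$ sum to at least $M$ plus the two largest core sizes. The cores may have different sizes, nothing is assumed generic, and no factor matrix needs full column rank. The theorem contains Kruskal's theorem and the JISA condition above. The constant $2M+2$ cannot be lowered, for any common core size. For normalized cores, we also obtain a lower bound on $k_{\mathcal S}$ that is computed from singular values.**

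***Index Terms*—Blind source separation, block decompositions, coupled decompositions, Kruskal rank, irreducibility, uniqueness, identifiability.**

## I. Introduction

This paper concerns the uniqueness of decompositions whose terms are blocks of rank larger than one. They arise in independent subspace analysis (ISA) and in joint ISA (JISA), where each multivariate source contributes a family of covariance matrices. We call this family the *core* of the source.

Lahat and Jutten [1] studied Gaussian JISA with invertible mixing matrices. When all cross-covariances are nonsingular, they showed that irreducible sources are identifiable exactly when no two of them are equivalent. For scalar sources in one nonstationary mixture, the corresponding condition says that no two variance profiles are proportional. In other words, their Kruskal rank is at least 2.

For scalar sources, much more is known. By Kruskal's theorem [2], a larger Kruskal rank of the profiles compensates for a loss of rank in the mixing matrix. Irreducibility and inequivalence, in contrast, are yes-or-no properties. We therefore ask: *are they the first level of a numerical scale, and do its higher levels compensate for missing sensors?* The expectation that Kruskal's rank should extend to cores is expressed in [1, Section VIII-B], without a candidate definition or inequality.

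We answer both parts affirmatively. The idea is to consider linear dependences among the cores whose coefficients are matrices. The least weight of such a dependence is our invariant $k_{\mathcal S}$. Reducibility of one core and equivalence of two cores turn out to be exactly the dependences of weight at most 1.

Our main result is that Kruskal's inequality, with this invariant in the third position, guarantees uniqueness for square cores of arbitrary sizes. A side condition on the factor matrices replaces the convention that Kruskal's rank is at most the number of columns. We also extend the coherence bound on Kruskal's rank to normalized cores, with no loss that depends on their sizes.

### A. Notations

The field $\mathbb F$ is $\mathbb R$ or $\mathbb C$. We fix $R\ge2$ and positive integers $m_1,\dots,m_R$. For $\Omega\subseteq[R]=\{1,\dots,R\}$, let

$$m_\Omega=\sum_{i\in\Omega}m_i,\qquad M=m_{[R]},\qquad \mu=\max_{i\ne j}(m_i+m_j).$$

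We write $\Omega^c$ for the complement of $\Omega$, and $\Omega+t$ for $\Omega\cup\{t\}$. For $A=[A_1|\cdots|A_R]$, the submatrix $A_\Omega$ consists of the blocks indexed by $\Omega$. The rank of $A$ is $r_A$, and $\operatorname{span}A$ is its column space. The $k'$-rank $k'_A$ [3] is the largest $k\le R$ such that any $k$ blocks together have full column rank.

### B. Outline

Section II formulates the problem, and Section III introduces $k_{\mathcal S}$. Section IV reviews earlier results. Section V states the main theorems, and Section VI bounds $k_{\mathcal S}$. Section VII gives examples, and Section VIII discusses extensions and limits. The longer proofs are in the appendices.

## II. Problem Formulation

### A. Block Decompositions

The $i$th core is a sequence $\mathcal S_i=(S_i^{(q)})_{q=1}^Q$ of $m_i\times m_i$ matrices. We observe

$$X^{(q)}=\sum_{i=1}^R A_iS_i^{(q)}B_i^\top,\qquad q=1,\dots,Q, \tag{1}$$

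where $A_i$ and $B_i$ have $m_i$ columns. This is a decomposition in rank-$(m_i,m_i,\cdot)$ terms [3]. When $B=A$ is invertible, it is joint block diagonalization (JBD).

Two cores are *equivalent* if $S_j^{(q)}=\Phi S_i^{(q)}\Psi^\top$ for all $q$, with $\Phi,\Psi$ nonsingular. A core can always be replaced by an equivalent one by adjusting $A_i$ and $B_i$. This is the inherent ambiguity of (1).

**Definition II.1.** Decomposition (1) is *essentially unique* if every decomposition of $(X^{(q)})_q$ with the same block sizes has, after reordering, the same $R$ summands and the same subspaces $\operatorname{span}A_i$ and $\operatorname{span}B_i$.

No rank, symmetry or irreducibility constraint is placed on the competing decomposition.

### B. JISA as a Block Decomposition

Consider $K$ real datasets $x^{[k]}=\sum_i A_i^{[k]}s_i^{[k]}$, where $s_i^{[k]}$ has dimension $m_i^{[k]}$. The stacked sources $s_i$ have dimension $m_i=\sum_k m_i^{[k]}$. They are independent, centered and Gaussian, with positive definite covariance $\Sigma_i^{(n)}$ in the $n$th of $N$ stationary intervals. The case $N=1$ is the JISA model of [1], and $K=1$ is piecewise stationary ISA.

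Put $A_i=\oplus_k A_i^{[k]}$, so that the stacked observations have covariance $C^{(n)}=\sum_iA_i\Sigma_i^{(n)}A_i^\top$. Let $\Pi_k$ be the diagonal projector on the coordinates of dataset $k$, in sensor space or in source space. Since $\Pi_kA_i=A_i\Pi_k$, the matrices

$$X^{(n,k,l)}=\Pi_kC^{(n)}\Pi_l,\qquad S_i^{(n,k,l)}=\Pi_k\Sigma_i^{(n)}\Pi_l \tag{2}$$

satisfy (1) with $B=A$ and $q=(n,k,l)$.

We call the model *identifiable* if, given the dimensions, the $C^{(n)}$ determine all $\operatorname{span}A_i^{[k]}$ and all $A_i\Sigma_i^{(n)}A_i^\top$, up to the order of the sources. Essential uniqueness for (2) implies identifiability.

Following [1], a *coupled congruence* is a map $\Sigma^{(n)}\mapsto\Psi\Sigma^{(n)}\Psi^\top$, where $\Psi=\oplus_k\Psi^{[k]}$ is nonsingular and does not depend on $n$. A source is *reducible* if, after a coupled congruence, its coordinates split into two nonempty groups that are uncorrelated in every interval.

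## III. Dependence and Kruskal Rank

**Definition III.1.** A *dependence* among the cores consists of a nonempty set $\Omega\subseteq[R]$, integers $p,p'\ge1$, and matrices $Y_i\in\mathbb F^{m_i\times p}$ and $Z_i\in\mathbb F^{m_i\times p'}$ for $i\in\Omega$, each of full column rank, such that

$$\sum_{i\in\Omega}Y_i^\top S_i^{(q)}Z_i=0\qquad\text{for all }q. \tag{3}$$

Its *weight* is $m_\Omega-p-p'+1$. The *Kruskal rank of the cores*, $k_{\mathcal S}$, is the least weight of a dependence, or $\infty$ if there is none.

The value of $k_{\mathcal S}$ is unaffected by the inherent ambiguity. If all $m_i=1$, the cores are vectors, and (3) is an ordinary dependence with nonzero coefficients and weight $|\Omega|-1$. Then $\min(k_{\mathcal S},R)$ is Kruskal's rank.

**Definition III.2.** For $A=[A_1|\cdots|A_R]$, let $k_A$ be the largest $k\le M$ such that

$$\operatorname{rank}A_\Omega\ge\min(m_\Omega,k)\qquad\text{for all }\Omega. \tag{4}$$

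Thus $k_A$ lies between the ordinary Kruskal rank of $A$ and $r_A$. If all $m_i=m$, then $k_A\ge mk'_A$.

Call $\mathcal S_i$ *irreducible* if there is no dependence with $\Omega=\{i\}$ and $p+p'\ge m_i$.

**Proposition III.3.** *We have $k_{\mathcal S}\ge2$ if and only if the cores are irreducible and pairwise inequivalent. For the cores (2), this holds if and only if no source is reducible and no two sources are related by a coupled congruence.*

*Proof.* In a dependence, $p,p'\le m_i$ for all $i\in\Omega$. Hence the weight is at least 2 when $|\Omega|\ge3$. When $\Omega=\{i,j\}$, it is at most 1 exactly when $p=p'=m_i=m_j$, and then (3) is an equivalence. The case $|\Omega|=1$ is the definition of irreducibility. The statement about (2) is proved in Appendix A. ∎

This explains why, for irreducible sources, only pairs of equal dimension appear in [1, Theorem V.1]. Larger sets of sources enter at higher levels.

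The next lemma is our main tool. For scalar cores with $Q=1$ and $S_i^{(1)}=1$, its rank threshold is that of Sylvester's inequality.

**Lemma III.4.** *Assume $k_{\mathcal S}\ge1$. Let $Y$ and $Z$ have $M$ rows, partitioned into blocks $Y_i$ and $Z_i$ of $m_i$ rows. Suppose that $\sum_{i=1}^R Y_i^\top S_i^{(q)}Z_i=0$ for all $q$, and that*

$$r_Y+r_Z>M+1-k_{\mathcal S}.$$

*Then for each $i$, either $Y_i=0$ or $Z_i=0$.*

The proof is in Appendix A.

## IV. Previous Related Uniqueness Results

For rank-1 terms, Kruskal's condition is $k_A+k_B+k_C\ge2R+2$ [2]. Derksen [4] showed that it is sharp. Lovitz and Petrov [5] obtained a more general condition using the ranks of subsets. Taveira Blomenhofer and Lovitz [6] proved an analogue for alternating tensors. Our theorem adds nothing to [5] when all $m_i=1$.

De Lathauwer [3] introduced the $k'$-rank and gave Kruskal-type conditions for rank-$(L,L,1)$ terms. These were developed further in [7], and for coupled tensors in [8]. Such terms can be normalized to have identity cores, so no invariant of the cores is needed. For more general terms, the conditions in [3] take the cores to be generic.

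Deterministic conditions on general cores are known for JBD [9], [10], for coupled block diagonalization [1], [11], and for rank-$(M_r,N_r,\cdot)$ terms [12]. To our knowledge, all of them require a factor matrix of full column rank. The result below removes that requirement. Example VII.2 shows that simply combining $k'$-ranks with irreducibility does not do so.

## V. Main Result: Kruskal's Condition for Blocks

**Theorem V.1.** *Decomposition (1) is essentially unique if*

$$r_A+r_B+k_{\mathcal S}\ge 2M+2 \tag{C1}$$

*and*

$$k_A+k_B\ge M+\mu. \tag{C2}$$

*In particular, it is essentially unique if*

$$k_A+k_B+\min(k_{\mathcal S},\,M+2-\mu)\ge2M+2. \tag{5}$$

When all $m_i=1$, inequality (5) is exactly Kruskal's condition. When $A$ and $B$ have full column rank, (C2) is automatic and (C1) reads $k_{\mathcal S}\ge2$. By Proposition III.3, we then recover the sufficient conditions of [1, Theorems V.1 and VIII.3].

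The same hypotheses exclude first-order ambiguities.

**Theorem V.2.** *Assume (C1) and (C2). If*

$$\sum_i\big(\dot A_iS_i^{(q)}B_i^\top+A_i\dot S_i^{(q)}B_i^\top+A_iS_i^{(q)}\dot B_i^\top\big)=0\qquad\text{for all }q, \tag{6}$$

*then there are square matrices $P_i,P_i'$ with $\dot A_i=A_iP_i$, $\dot B_i=B_iP_i'$ and $\dot S_i^{(q)}=-P_iS_i^{(q)}-S_i^{(q)}P_i'^\top$.*

Both theorems are proved in Appendix B.

**Corollary V.3.** *In the model of Section II-B, let $\delta$ be the sum of the nullities of the $K$ mixing matrices $A^{[k]}=[A_1^{[k]}|\cdots|A_R^{[k]}]$. The model is identifiable if*

$$k_{\mathcal S}\ge2\delta+2\qquad\text{and}\qquad 2k_A\ge M+\mu.$$

*If, in addition, every $A^{[k]}$ has full row rank, the Fisher information matrix is singular only along the coupled congruences of the individual sources.*

*Proof.* We have $r_A=M-\delta$, so Theorem V.1 applies to (2). Under full row rank, each $C^{(n)}$ is positive definite, and the Fisher form vanishes exactly when all $\dot C^{(n)}=0$. Apply Theorem V.2 with $\dot B_i=\dot A_i$. Each $A_i$ has full column rank, since $k_A\ge\mu$. Hence $P_i'=P_i$, and $P_i$ commutes with every $\Pi_k$, as $A_i$ and $\dot A_i$ do. ∎

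## VI. Bounds on the Kruskal Rank of the Cores

Computing $k_{\mathcal S}$ includes computing Kruskal's rank, so lower bounds are important.

Call the cores *normalized* if

$$\sum_qS_i^{(q)}S_i^{(q)\mathsf H}=\sum_qS_i^{(q)\mathsf H}S_i^{(q)}=I\qquad\text{for all }i.$$

This is the analogue of unit-norm columns, and is the form sought by operator scaling [13]. Put $S^{(q)}=\oplus_iS_i^{(q)}$, and define two operators on $M\times M$ matrices:

$$\mathcal T(H)=\sum_qS^{(q)}HS^{(q)\mathsf H},\qquad \mathcal E(H)=\bigoplus_i\frac{\operatorname{tr}H_{ii}}{m_i}I_{m_i}.$$

The *coherence* $\nu$ is the operator norm of $\mathcal T-\mathcal E$ for the Frobenius inner product. Both operators act separately on each block $H_{ij}$. Therefore $\nu$ is obtained from the singular values of matrices of order $m_im_j$.

**Theorem VI.1.** *If the cores are normalized and $\nu<1$, then $k_{\mathcal S}\ge1/\nu$, with $1/0=\infty$.*

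For scalar cores, $\nu$ is the mutual coherence. The statement is then the classical bound [14], which Lim and Comon [15] combined with Kruskal's theorem. For a single core, it is close to the passage from a spectral gap to dimension expansion [16]. The proof is in Appendix C.

A second bound applies when there is a third factor matrix. Call a sequence $(G^{(h)})_h$ *nonsingular* if $y^\top G^{(h)}z=0$ for all $h$ implies $y=0$ or $z=0$.

**Proposition VI.2.** *Let all $m_i=m$, and let $S_i^{(q)}=\sum_h(C_i)_{qh}G_i^{(h)}$, with each $(G_i^{(h)})_h$ nonsingular. Then $k_{\mathcal S}\ge m(k'_C-1)+1$, where $C=[C_1|\cdots|C_R]$.*

*Proof.* The $(1,1)$ entry of (3) reads $\sum_{i\in\Omega}C_ig_i=0$, and every $g_i$ is nonzero by nonsingularity. Thus $|\Omega|\ge k'_C+1$. Since $p,p'\le m$, the bound follows. ∎

Finally, $k_{\mathcal S}$ typically grows linearly with $Q$, however large the blocks are.

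**Proposition VI.3.** *If $M>Q$, then $k_{\mathcal S}\le Q$. If $Q\ge4$, then $k_{\mathcal S}\ge Q/2$ for almost all cores, and also for almost all cores with symmetric slices.*

This is also proved in Appendix C.

## VII. Illustration

**Example VII.1 (the constant in (C1) is sharp).** We enlarge a rank-1 construction of the kind used in [4]. Fix any $m\ge1$. Choose integers $\alpha,\beta\le R$ with $\alpha+\beta\ge R+2$, and put $\gamma=2R+1-\alpha-\beta$.

Take distinct scalars $x_1,\dots,x_{2R}$, and let $\lambda_i=\prod_{j\ne i}(x_i-x_j)^{-1}$. Lagrange interpolation gives $\sum_i\lambda_ix_i^d=0$ for $0\le d\le2R-2$. With $v_n(x)=(1,x,\dots,x^{n-1})^\top$, set

$$A_i=v_\alpha(x_i)\otimes I_m,\qquad B_i=v_\beta(x_i)\otimes I_m,\qquad S_i^{(d,g,h)}=\lambda_ix_i^d\,e_ge_h^\top,$$

where $0\le d<\gamma$ and $1\le g,h\le m$.

The $2R$ terms sum to zero. The first $R$ terms and the negatives of the last $R$ are therefore two decompositions of one tensor, with different subspaces. For the first, $r_A=k_A=m\alpha$ and $r_B=k_B=m\beta$, so (C2) holds. Proposition VI.2 gives $k_{\mathcal S}\ge m(\gamma-1)+1$, and hence $r_A+r_B+k_{\mathcal S}\ge2M+1$.

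**Example VII.2 (irreducibility is not enough).** Let $R\ge5$ and $m=R-1$. Let $u_1,\dots,u_m$ be the standard basis of $\mathbb F^m$, and put $u_R=-\sum_{j\le m}u_j$. Consider

$$\sum_{i,j=1}^R(u_i\otimes u_j)^{\otimes3}.$$

Grouping the terms by $i$, or by $j$, gives two different decompositions into $R$ blocks of size $m$. In the first, all three factor matrices have blocks $u_i\otimes I_m$. Their $k'$-ranks sum to $3(R-1)\ge2R+2$.

Its cores $S_i^{(q)}=\sum_j(u_i\otimes u_j)_q\,u_ju_j^\top$ are inequivalent. Indeed, equivalence preserves the span of the third-mode fibers, and these spans lie in the pairwise independent subspaces $u_i\otimes\mathbb F^m$.

The cores are also irreducible. If $Y^\top S_i^{(q)}Z=0$ for all $q$, then $(Y^\top u_j)(Z^\top u_j)^\top$ does not depend on $j$. If this matrix is nonzero, then $p=p'=1$. If it is zero, every $u_j$ is annihilated by $Y^\top$ or by $Z^\top$, so $R\le(m-p)+(m-p')$. In both cases $p+p'<m$.

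Thus Kruskal's inequality for the $k'$-ranks does not imply uniqueness, even for irreducible and inequivalent cores.

**Example VII.3 (datasets act as slices).** Take $N=1$, $K\ge2$ and all $m_i^{[k]}=1$. Suppose that no $\Sigma_i$ has a zero entry. Suppose also that, for $i\ne j$, no $2\times2$ minor of the entrywise quotient $\Sigma_i/\Sigma_j$ vanishes. We claim that $k_{\mathcal S}=K$.

There is no dependence with $|\Omega|=1$, and $|\Omega|\ge3$ gives weight at least $K+1$. For $\Omega=\{i,j\}$, equation (3) makes $\Sigma_i/\Sigma_j$ have rank one on the submatrix indexed by the nonzero rows of $Y_i$ and of $Z_i$. Hence $\min(p,p')=1$, and the weight is at least $K$. Weight $K$ is attained by $Y_i=Y_j=e_1$, $Z_i=I$ and $Z_j=-\operatorname{diag}_l(\Sigma_i^{[1,l]}/\Sigma_j^{[1,l]})$.

Under (C2), Corollary V.3 therefore tolerates a total nullity $\delta\le K/2-1$.

The order of this bound is correct. Let $R\ge4$ and $D^{[k]}=\operatorname{diag}_i(\Sigma_i^{[k,1]})$, and choose $\xi\in\mathbb R^R$ without zero entries. Take $A^{[1]}=I$, and for $k\ge2$ take $A^{[k]}$ with kernel spanned by $D^{[k]}\xi$. Then $\delta=K-1$ and $k_A=KR-K+1$, so (C2) holds. Replacing $A^{[1]}$ by

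$$I-2D^{[1]}\xi\xi^\top/(\xi^\top D^{[1]}\xi)$$

changes the source subspaces and preserves every observed covariance.

## VIII. Discussion

### A. Rectangular Cores

Suppose that the cores have size $am_i\times bm_i$, for fixed integers $a,b\ge1$. Divide every rank and dimension on the side of $A$ and $Y$ by $a$, and every one on the side of $B$ and $Z$ by $b$. The weight of a dependence becomes $m_\Omega-p/a-p'/b+1$, and $k_A,k_B,k_{\mathcal S}$ may be fractions.

Theorem V.1 remains valid with (C1) written as $r_A+r_B+k_{\mathcal S}>2M+1$. The proofs of Lemma III.4 and Theorem V.1 use only this strict form and never use integrality, so they apply unchanged.

With all $m_i=1$, the proof of Proposition VI.2 gives $k_{\mathcal S}\ge k'_C$. Consequently, $k'_A+k'_B+k'_C\ge2R+2$ does imply uniqueness for rank-$(a,b,c)$ terms with nonsingular cores. This includes rank-$(1,L,L)$ terms, without the extra full-rank assumption in [7, Theorem 1.8].

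### B. Limits of the Result

Conditions (C1) and (C2) are sufficient, and we do not claim that they are necessary. Example VII.1 establishes sharpness of (C1) only. The theorem gives no algorithm, and it does not cover rectangular cores of different aspect ratios.

## IX. Conclusion

Irreducibility and pairwise inequivalence are the level $k_{\mathcal S}\ge2$ of a Kruskal rank defined by matrix-valued dependences. Under (C2), each further level compensates for one unit of rank lost in $A$ or in $B$. Kruskal's theorem and the Schur-type sufficient conditions for ISA and JISA are thus special cases of a single inequality.

## Appendix A: Properties of Dependences

### Proof of Lemma III.4

Let $\mathcal Y,\mathcal Z$ be subspaces of $\oplus_{i\in\Omega}\mathbb F^{m_i}$. The *support* of a subspace is the set of blocks on which it has a nonzero projection. Call $(\Omega,\mathcal Y,\mathcal Z)$ *admissible* if the two supports meet and

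$$\sum_{i\in\Omega}y_i^\top S_i^{(q)}z_i=0\qquad\text{for all }y\in\mathcal Y,\ z\in\mathcal Z\text{ and }q. \tag{7}$$

Its weight is $m_\Omega-\dim\mathcal Y-\dim\mathcal Z+1$.

If the lemma fails, $([R],\operatorname{span}Y,\operatorname{span}Z)$ is admissible and has weight less than $k_{\mathcal S}$. Among all admissible triples of weight less than $k_{\mathcal S}$, choose one with $|\Omega|$ minimal.

Fix $j\in\Omega$. Obtain $\mathcal Y'$ by deleting block $j$ from all vectors of $\mathcal Y$. Obtain $\mathcal Z'$ by deleting block $j$ from those vectors of $\mathcal Z$ that have $z_j=0$. This pair satisfies (7) on $\Omega\setminus\{j\}$. The dimensions lost are those of

$$\mathcal Y^0=\{y_j:\ y\in\mathcal Y,\ y_i=0\text{ for }i\ne j\},\qquad \mathcal Z^0=\{z_j:\ z\in\mathcal Z\}.$$

We claim that $\dim\mathcal Y^0+\dim\mathcal Z^0\le m_j$. This is clear if either space is zero. Otherwise, by (7), their bases form a dependence on $\{j\}$, and the claim follows from $k_{\mathcal S}\ge1$.

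The reduction therefore does not increase the weight. By minimality, $\mathcal Y'$ and $\mathcal Z'$ have disjoint supports. The same holds with the roles of $\mathcal Y$ and $\mathcal Z$ exchanged.

If $j$ were outside the support of $\mathcal Z$, the reduction would preserve the intersection of the supports, a contradiction. So $\mathcal Z$, and likewise $\mathcal Y$, has support $\Omega$. Then $\mathcal Y'$ has support $\Omega\setminus\{j\}$, which forces $\mathcal Z'=0$.

Thus $\mathcal Z$ projects injectively to every block of $\Omega$, and so does $\mathcal Y$. Their bases form a dependence of weight less than $k_{\mathcal S}$, which is impossible. ∎

### Proof of the Second Part of Proposition III.3

After coupled congruences, we may assume that $\sum_nS_i^{(n,k,k)}=\Pi_k$ for all $i,k$. The identity is then the same linear combination of slices in every core. Transposition maps slice $(n,k,l)$ to slice $(n,l,k)$.

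Consider a dependence on $\{i\}$ with $p+p'\ge m_i$. It gives $Y_i^\top Z_i=0$, so $\operatorname{span}Y_i$ and $\operatorname{span}Z_i$ are orthogonal complements. By (3), $\operatorname{span}Z_i$ is invariant under every slice, and hence under the symmetric matrices $\Pi_k$ and $\Sigma_i^{(n)}$. So is its complement. Choosing bases of the two subspaces within each dataset reduces the source. Conversely, the two coordinate groups of a reduced source give such a dependence.

Next, suppose that $S_j^{(q)}=\Phi S_i^{(q)}\Psi^\top$ for all $q$. The combination that yields the identity gives $\Psi^\top=\Phi^{-1}$. Transposing shows that $\Phi^\top\Phi$ commutes with every $S_i^{(q)}$. The orthogonal matrix $O=\Phi(\Phi^\top\Phi)^{-1/2}$ therefore satisfies $S_j^{(q)}O=OS_i^{(q)}$.

In particular, $\Pi_kO=O\Pi_k$ and $\Sigma_j^{(n)}=O\Sigma_i^{(n)}O^\top$. This is a coupled congruence. The converse follows from (2). ∎

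## Appendix B: Proofs of the Main Theorems

Since $k_A,k_B\le M$, condition (C2) implies $k_A,k_B\ge\mu>m_i$ for all $i$. Condition (C1) implies $k_{\mathcal S}>1$.

Put $U_\Omega=\operatorname{span}A_\Omega$ and $V_\Omega=\operatorname{span}B_\Omega$. By (4),

$$\dim U_\Omega<k_A\ \Longrightarrow\ \dim U_\Omega=m_\Omega\ \text{ and }\ U_i\not\subseteq U_\Omega\text{ for }i\notin\Omega. \tag{8}$$

The same holds for $V$ and $k_B$. Call $\Gamma\subseteq[R]$ *balanced* if $m_\Gamma<k_A$ and $m_{\Gamma^c}<k_B$.

**Lemma B.1.** *Assume (C2).*

1. *For $i\ne j$, some balanced set contains $j$ and omits $i$.*
2. *If $m_\Gamma<k_A$ and $\Gamma$ is not balanced, then $|\Gamma^c|\ge2$, and $m_{\Gamma+t+t'}\le k_A$ for all distinct $t,t'\notin\Gamma$.*
3. *If $\sum_jA_jG_jB_j^\top=0$, then every $G_i=0$.*

*Proof.* 1) Start with $\Gamma=\{j\}$, and add indices other than $i$ until $m_{\Gamma^c}<k_B$. If none is added, then $m_\Gamma=m_j<k_A$. If the last one added is $t$, then $m_\Gamma\le M-k_B+m_t<k_A$.

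2) Here $m_{\Gamma^c}\ge k_B\ge\mu$, so $|\Gamma^c|\ge2$. Also $m_{\Gamma+t+t'}\le M-k_B+\mu\le k_A$.

3) Start with $\Gamma=\emptyset$, and add indices other than $i$ until $m_{\Gamma^c}\le k_B$. Either $\Gamma=\emptyset$ or $m_{\Gamma+i}<M-k_B+\mu$, so $m_{\Gamma+i}\le k_A$. Thus $A_{\Gamma+i}$ and $B_{\Gamma^c}$ have full column rank.

Choose $E$ with $E^\top A_i=I$ and $E^\top A_\Gamma=0$. Choose $F$ with $B_i^\top F=I$ and $B_j^\top F=0$ for $j\in\Gamma^c\setminus\{i\}$. Multiplying the relation by $E^\top$ and $F$ gives $G_i=0$. ∎

### Proof of Theorem V.1

Let $X^{(q)}=\sum_t\hat A_t\hat S_t^{(q)}\hat B_t^\top$ have the same block sizes, with column spaces $\hat U_\Gamma$ and $\hat V_\Gamma$. Define

$$\sigma(\Gamma)=\{i:U_i\subseteq\hat U_\Gamma\},\qquad \tau(\Gamma)=\{i:V_i\subseteq\hat V_\Gamma\}.$$

*Step 1: $\sigma(\Gamma)\cup\tau(\Gamma^c)=[R]$ for every $\Gamma$.*

Let the columns of $E$ and $F$ span the kernels of $\hat A_\Gamma^\top$ and $\hat B_{\Gamma^c}^\top$. Then $E^\top X^{(q)}F=0$ for all $q$. For $Y=A^\top E$ and $Z=B^\top F$, we have

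$$r_Y+r_Z\ge(r_A-m_\Gamma)+(r_B-m_{\Gamma^c})>M+1-k_{\mathcal S}. \tag{9}$$

Lemma III.4 gives $A_i^\top E=0$ or $B_i^\top F=0$ for each $i$, which is the claim.

*Step 2: if $\dim\hat U_\Gamma<k_A$ and $m_{\Gamma^c}<k_B$, then $m_{\sigma(\Gamma)}=\dim\hat U_\Gamma=m_\Gamma$.*

By (8), $m_{\sigma(\Gamma)}\le\dim\hat U_\Gamma$ and $m_{\tau(\Gamma^c)}\le m_{\Gamma^c}$. Step 1 then gives

$$M\le m_{\sigma(\Gamma)}+m_{\tau(\Gamma^c)}\le\dim\hat U_\Gamma+m_{\Gamma^c}\le M.$$

Equality holds throughout.

*Step 3: if $m_\Gamma\le k_A$, then $\dim\hat U_\Gamma=m_\Gamma$.*

Suppose that $\dim\hat U_\Gamma<m_\Gamma$. Add indices to $\Gamma$, if necessary, until $m_{\Gamma^c}<k_B$. The strict inequality persists. We still have $m_\Gamma\le k_A$, because a last added index $t$ gives $m_\Gamma\le M-k_B+m_t$. This contradicts Step 2.

*Step 4: if $m_\Gamma<k_A$, then $m_{\sigma(\Gamma)}=m_\Gamma$.*

We use downward induction on $|\Gamma|$, in a weighted form of the counting argument from Kruskal's permutation lemma [2]. Balanced sets are covered by Step 2.

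For the other sets, put $e=m_\Gamma-m_{\sigma(\Gamma)}$, which is nonnegative by (8). Lemma B.1(2) and Step 3 give

$$\hat U_{\Gamma+t}\cap\hat U_{\Gamma+t'}=\hat U_\Gamma\qquad\text{for distinct }t,t'\notin\Gamma.$$

Hence the sets $\sigma(\Gamma+t)\setminus\sigma(\Gamma)$ are pairwise disjoint. Also $m_{\Gamma+t}<k_A$, so by induction the set indexed by $t$ has total size $m_t+e$. Summing over $t$,

$$m_{\Gamma^c}+|\Gamma^c|\,e\le M-m_{\sigma(\Gamma)}=m_{\Gamma^c}+e.$$

Since $|\Gamma^c|\ge2$, we obtain $e=0$.

*Step 5: matching the terms.*

By Step 4, $\sigma(\{t\})$ has total size $m_t$. These $R$ nonempty sets are disjoint, by Step 3 and $k_A\ge\mu$. Each is therefore a singleton. After reordering, $\hat U_t=U_t$ for all $t$. By symmetry, $\hat V_t=V_{\pi(t)}$ for a permutation $\pi$ that preserves sizes.

Suppose that $\pi(j)=i\ne j$. Choose a balanced $\Gamma$ that contains $j$ and omits $i$. Then $i$ belongs to neither $\Gamma$ nor $\pi(\Gamma^c)$. By (8), it belongs to neither $\sigma(\Gamma)$ nor $\tau(\Gamma^c)$, contrary to Step 1.

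Hence $\pi$ is the identity, and Lemma B.1(3) shows that the summands agree. ∎

### Proof of Theorem V.2

Let $\Gamma$ be balanced. Let the columns of $E$ and $F$ span the kernels of $A_\Gamma^\top$ and $B_{\Gamma^c}^\top$. Multiplying (6) by $E^\top$ and $F$ gives $\sum_iY_i^\top S_i^{(q)}Z_i=0$, where

$$(Y_i,Z_i)=\begin{cases}(\dot A_i^\top E,\ B_i^\top F),&i\in\Gamma,\\ (A_i^\top E,\ \dot B_i^\top F),&i\notin\Gamma.\end{cases}$$

The matrices $Y$ and $Z$ contain all nonzero rows of $A^\top E$ and $B^\top F$, respectively. Thus (9) holds. For $i\in\Gamma$, we have $Z_i\ne0$ by (8), so Lemma III.4 gives $Y_i=0$. That is,

$$\operatorname{span}\dot A_i\subseteq U_\Gamma. \tag{10}$$

By downward induction, (10) holds for every $\Gamma\ni i$ with $m_\Gamma<k_A$. Indeed, if such a set is not balanced, Lemma B.1(2) gives $U_\Gamma=U_{\Gamma+t}\cap U_{\Gamma+t'}$, and both larger sets have total size less than $k_A$.

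Taking $\Gamma=\{i\}$ yields $\dot A_i=A_iP_i$. By symmetry, $\dot B_i=B_iP_i'$. The formula for $\dot S_i^{(q)}$ now follows from (6) and Lemma B.1(3). ∎

## Appendix C: Proofs of the Bounds

### Proof of Theorem VI.1

Take a dependence of weight $w$. After conjugating the $Y_i$, it reads $\sum_{i\in\Omega}Y_i^{\mathsf H}S_i^{(q)}Z_i=0$. This relation is preserved by the scaling $(Y_i,Z_i)\mapsto(t_iY_i,t_i^{-1}Z_i)$ with $t_i>0$. We choose the scaling that minimizes

$$f(t)=\frac1p\log\det\sum_{i\in\Omega}t_i^2Y_i^{\mathsf H}Y_i+\frac1{p'}\log\det\sum_{i\in\Omega}t_i^{-2}Z_i^{\mathsf H}Z_i.$$

The function $f$ is invariant under a common rescaling of the $t_i$. Every $Y_i$ and $Z_i$ has full column rank, so $f(t)\ge2\log(\max t_i/\min t_i)-c$ for a constant $c$. A minimizer therefore exists.

Stack the scaled blocks, with zeros outside $\Omega$. Let $P$ and $P'$ be the orthogonal projectors on the two resulting column spaces. Setting the derivative of $f$ in $\log t_i$ to zero gives

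$$\frac{\operatorname{tr}P_{ii}}p=\frac{\operatorname{tr}P'_{ii}}{p'}=:\theta_i,\qquad \sum_{i\in\Omega}\theta_i=1.$$

Put $s=\sum_{i\in\Omega}\theta_i^2/m_i$. By the Cauchy–Schwarz inequality, $s\ge1/m_\Omega$. Direct computation gives

$$\langle P,\mathcal TP'\rangle=\sum_q\|PS^{(q)}P'\|_F^2=0,\qquad \langle P,\mathcal EP'\rangle=pp's,$$

$$\|P-\mathcal EP\|_F^2=p-p^2s,\qquad \|P'-\mathcal EP'\|_F^2=p'-p'^2s.$$

The operator $\mathcal E$ is an orthogonal projector, and normalization gives $\mathcal T\mathcal E=\mathcal E\mathcal T=\mathcal E$. Hence

$$pp's=\big|\langle P-\mathcal EP,\ (\mathcal T-\mathcal E)(P'-\mathcal EP')\rangle\big|\le\nu\sqrt{(p-p^2s)(p'-p'^2s)}.$$

Squaring and using $s\ge1/m_\Omega$, we obtain

$$1\le\nu^2\,\frac{(m_\Omega-p)(m_\Omega-p')}{pp'}=\nu^2\Big(1+\frac{w-1}{p'}\Big)\Big(1+\frac{w-1}{p}\Big).$$

Both factors on the right are nonnegative. Since $\nu<1$, we must have $w>1$. Each factor is then at most $w$, so $\nu w\ge1$. ∎

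### Proof of Proposition VI.3

For the upper bound, we may assume $k_{\mathcal S}\ge1$. Let $Z$ be one column whose blocks are all nonzero. Let $Y$ span the vectors $y$ with $y^\top S^{(q)}Z=0$ for all $q$. Then $r_Y\ge M-Q\ge1$, and some $i$ has $Y_i\ne0$ and $Z_i\ne0$. Lemma III.4 gives $M-Q+1\le M+1-k_{\mathcal S}$.

For the lower bound, fix $\Omega$, $p$ and $p'$, and let $w$ be the corresponding weight. By transposition, we may assume $p\le p'$. The column spaces of the stacked matrices $Y$ and $Z$ range over a subset of a product of Grassmannians, of dimension

$$p(m_\Omega-p)+p'(m_\Omega-p')=(w-1)(p+p')+2pp'.$$

For fixed $Y$ and $Z$, equation (3) imposes at least $pp'-\binom p2$ independent linear conditions on each slice $S^{(q)}$, even if slices are required to be symmetric. To see this, vary a single block $i\in\Omega$, in a basis where $\operatorname{span}Y_i$ and $\operatorname{span}Z_i$ are coordinate subspaces.

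The cores that admit such a dependence therefore form a null set, unless

$$(w-1)(p+p')+2pp'\ge Q\Big(pp'-\binom p2\Big).$$

For $Q\ge4$ we have $Q/2\le Q-2$, so this inequality implies

$$(w-1)(p+p')\ge(Q-2)\,p(p'-p+1)\ge(Q-2)p'\ge\frac{Q-2}{2}(p+p').$$

Thus $w\ge Q/2$. There are finitely many choices of $(\Omega,p,p')$, which completes the proof. ∎

## References

[1] D. Lahat and C. Jutten, "Joint independent subspace analysis: Uniqueness and identifiability," *IEEE Trans. Signal Process.*, vol. 67, 2019.

[2] J. B. Kruskal, "Three-way arrays: Rank and uniqueness of trilinear decompositions, with application to arithmetic complexity and statistics," *Linear Algebra Appl.*, vol. 18, 1977.

[3] L. De Lathauwer, "Decompositions of a higher-order tensor in block terms, Parts I and II," *SIAM J. Matrix Anal. Appl.*, vol. 30, 2008.

[4] H. Derksen, "Kruskal's uniqueness inequality is sharp," *Linear Algebra Appl.*, vol. 438, 2013.

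[5] B. Lovitz and F. Petrov, "A generalization of Kruskal's theorem on tensor decomposition," *Forum Math. Sigma*, vol. 11, 2023, arXiv:2103.15633.

[6] A. Taveira Blomenhofer and B. Lovitz, "Border rank=rank for Kruskal tensors and a Kruskal's theorem for skew decompositions," arXiv:2608.21562, 2026.

[7] I. Domanov and L. De Lathauwer, "On uniqueness and computation of the decomposition of a tensor into multilinear rank-$(1,L_r,L_r)$ terms," *SIAM J. Matrix Anal. Appl.*, vol. 41, 2020, arXiv:1808.02423.

[8] M. Sørensen and L. De Lathauwer, "Coupled canonical polyadic decompositions and (coupled) decompositions in multilinear rank-$(L_{r,n},L_{r,n},1)$ terms, Part I: Uniqueness," *SIAM J. Matrix Anal. Appl.*, vol. 36, 2015.

[9] D. Lahat, J.-F. Cardoso, and H. Messer, "Identifiability of second-order multidimensional ICA," in *Proc. EUSIPCO*, 2012.

[10] Y. Cai and C. Liu, "An algebraic approach to non-orthogonal general joint block diagonalization," arXiv:1607.00716, 2016.

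[11] D. Lahat, C. Jutten, and H. Shapiro, "Schur's lemma for coupled reducibility and coupled normality," arXiv:1811.08467, 2018.

[12] I. Domanov, N. Vervliet, E. Evert, and L. De Lathauwer, "Decomposition of a tensor into multilinear rank-$(M_r,N_r,\cdot)$ terms," *SIAM J. Matrix Anal. Appl.*, vol. 45, 2024.

[13] L. Gurvits, "Classical complexity and quantum entanglement," *J. Comput. Syst. Sci.*, vol. 69, 2004.

[14] D. L. Donoho and M. Elad, "Optimally sparse representation in general (nonorthogonal) dictionaries via $\ell^1$ minimization," *Proc. Natl. Acad. Sci. USA*, vol. 100, 2003.

[15] L.-H. Lim and P. Comon, "Blind multilinear identification," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[16] A. Lubotzky and E. Zelmanov, "Dimension expanders," *J. Algebra*, vol. 319, 2008.
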